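# A short proof of the entanglement bound for neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with few neurons can describe only a limited amount of entanglement. Paul made this precise for feed-forward neural quantum states on $n$ spins with $k$ scalar nonlinearities: under an analyticity assumption, every subregion has entropy $O(k\log n)$. His proof builds a polynomial approximation to the state and tracks the error from amplitudes to entropies. Here we give a short, self-contained proof that approximates nothing. Taylor's formula writes the state exactly as a sum of product vectors, and a geometric series then bounds its Rényi entropy of order $1/n$. The same inequality shows that a volume law requires $k=\Omega(n)$.

---

***Introduction.*** The entanglement that a variational wavefunction can carry limits the physics it can describe. For matrix product states this limit is set by the bond dimension. For neural quantum states (NQS) [1] it is harder to identify, since large networks can support a volume law [2,3].

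Paul [4] showed that the number $k$ of scalar nonlinearities sets such a limit. For analytic feed-forward networks on $n$ spins, any subregion $A$ has entropy $S_A=O(k\log n)$. His proof first establishes a multivariable Chebyshev approximation theorem. It uses this to construct and normalize an auxiliary polynomial state, whose Schmidt rank it bounds. It then carries the approximation error through the vector norm, the trace distance, the partial trace and the Fannes–Audenaert inequality. Wang, Paul and Fu [5] later gave a shorter, optimal rank count for polynomial amplitudes. That count streamlines one of these steps and leaves the others in place. We know of no other proof.

In this Letter we prove the full theorem without any of these steps. The idea is as follows. Taylor expansion writes the state as a sum of product vectors whose norms decay geometrically. Crude estimates of these norms lose a factor $4^n$. In the Rényi entropy of order $q$, which bounds $S_A$ from above for $q<1$, that loss is raised to the power $q$. At $q=1/n$ it is just $4$, and each geometric series contributes a factor of at most $n$.

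***Setup.*** Let $|\Psi\rangle=\sum_s\Psi(s)|s\rangle$ be a normalized state, where $s\in\{\pm1\}^n$ and $n\ge2$. Logarithms are natural. In a feed-forward network we can substitute out the linear nodes and list the $k$ neurons so that each reads only the spins and earlier neurons:

$$
\phi_j=\sigma_j\Big(t_j(s)+\sum_{i<j}w_{ij}\phi_i\Big),\qquad \Psi(s)=t_{k+1}(s)+\sum_{i\le k}c_i\phi_i .
$$

The *features* $t_j$ are real affine functions of $s$. The spins enter these equations only through the features, so

$$
\Psi(s)=\mathcal G(t(s)),\qquad t=(t_1,\dots,t_\mu),\qquad 1\le\mu\le k+1. \tag{1}
$$

This is the feature reduction of Ref. [4]. We work with any representation (1) that has the following property.

**Analyticity assumption.** There are numbers $\bar t,\delta,C>0$ such that, for every $s$, all features obey $|t_j(s)|\le\bar t$, and $\mathcal G$ is holomorphic with $|\mathcal G|\le C$ on the polydisc $\{\zeta\in\mathbb C^\mu:\ |\zeta_j-t_j(s)|<\delta\text{ for all }j\}$.

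The hypothesis of Ref. [4] implies this one. There the features are bounded by $\bar t$, and $z\mapsto\mathcal G(\bar tz)$ is holomorphic and bounded by $C$ on a product of Bernstein ellipses $|z_j-1|+|z_j+1|<2\cosh a_j$. The numbers $\bar t$, $C$ and $a=\min_j a_j>0$ do not depend on $n$. By the triangle inequality, each ellipse contains the open disc of radius $\cosh a-1$ about any point of $[-1,1]$. We may therefore take $\delta=\bar t(\cosh a-1)$. In both formulations $C$ refers to the normalized amplitudes, and $\mathcal G$ and $k$ may vary with $n$.

***Entanglement bound.*** Write $\rho_A=\operatorname{Tr}_{\bar A}|\Psi\rangle\langle\Psi|$ and $S_A=-\operatorname{Tr}\rho_A\log\rho_A$.

**Theorem.** *(Entanglement bound)* Under the analyticity assumption, put $L=\lceil4\bar t/\delta\rceil$. For every set $A$ of spins and every $0<q\le\frac12$,

$$
(1-q)\,S_A\ \le\ \mu\log(L/q)+2q\log(2^nC). \tag{2}
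$$

If $\bar t,\delta,C$ are independent of $n$, the choice $q=1/n$ gives

$$
S_A\le\mu\log n+O(\mu),\qquad \mu\le k+1. \tag{3}
$$

*Proof.* Write $s=(u,v)$, with $u$ a configuration of $A$ and $v$ a configuration of $\bar A$.

**Step 1.** We first bound the entropy of any countable sum of product vectors,

$$
\Psi(u,v)=\sum_\alpha f_\alpha(u)g_\alpha(v),\qquad \sum_\alpha\|f_\alpha\|^2<\infty,\qquad\sum_\alpha\|g_\alpha\|^2\le K .
$$

Let $F$ be the matrix with columns $f_\alpha$ and $\Gamma$ the matrix with rows $g_\alpha$. The positive operator $\Gamma\Gamma^\dagger$ has trace at most $K$, so $\rho_A=F\Gamma\Gamma^\dagger F^\dagger\le KFF^\dagger$. Hence

$$
e^{(1-q)S_A}\ \le\ \operatorname{Tr}\rho_A^q\ \le\ K^q\operatorname{Tr}\big[(F^\dagger F)^q\big]\ \le\ K^q\sum_\alpha\|f_\alpha\|^{2q}. \tag{4}
$$

The first inequality is Jensen's, $\sum\lambda\log\lambda^{q-1}\le\log\sum\lambda^q$, over the nonzero eigenvalues of $\rho_A$. The second holds because eigenvalues respect the operator order, and $FF^\dagger$ and $F^\dagger F$ have the same nonzero eigenvalues. The third is Jensen's again, $(N^q)_{\alpha\alpha}\le(N_{\alpha\alpha})^q$, for $N=F^\dagger F\ge0$.

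**Step 2.** We now write the NQS as such a sum. Fix any $v_0$ and put $x(u)=t(u,v_0)$. Partition $[-\bar t,\bar t]^\mu$ into $L^\mu$ cubes of side at most $\delta/2$, and group the configurations $u$ by the cube containing $x(u)$. Pick one representative from each nonempty group, and let $\hat u$ denote the representative of $u$. Since $t$ is affine,

$$
t(u,v)=t(\hat u,v)+\delta\,z(u),\qquad z(u):=\frac{x(u)-x(\hat u)}{\delta},\qquad |z_j(u)|\le\tfrac12 .
$$

For each representative $r$ and each $v$, take the Taylor series on the open unit polydisc:

$$
\mathcal G\big(t(r,v)+\delta z\big)=\sum_{m\in\mathbb N_0^\mu}g_{r,m}(v)\,z^m,\qquad\sum_m|g_{r,m}(v)|^2\le C^2 .
$$

Here $z^m=z_1^{m_1}\cdots z_\mu^{m_\mu}$. The coefficient bound is Parseval's identity on the torus $|z_j|=\eta$, with $\eta\uparrow1$. Define $f_{r,m}(u)=z(u)^m$ if $\hat u=r$, and $f_{r,m}(u)=0$ otherwise. Then, exactly,

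$$
\Psi(u,v)=\sum_{r,m}f_{r,m}(u)\,g_{r,m}(v).
$$

**Step 3.** There are at most $2^n$ pairs $(r,v)$, so we can take $K=2^nC^2$. There are at most $L^\mu$ representatives, and $\|f_{r,m}\|^2\le2^n\,4^{-(m_1+\dots+m_\mu)}$. Equation (4) therefore gives

$$
e^{(1-q)S_A}\le(4^nC^2)^q\left(\frac{L}{1-4^{-q}}\right)^{\mu}\le(2^nC)^{2q}\left(\frac Lq\right)^{\mu}.
$$

The last step uses $1-4^{-q}\ge q$ on $[0,\frac12]$, which holds because the left side is concave and equals $q$ at both endpoints. Taking logarithms proves (2). ∎

This completes the proof of the main theorem of Ref. [4]. The rest of the Letter records what else follows from Eq. (2).

***Refinements and tightness.*** Suppose $\mu\le n$ and $C\le2^n$. Taking $q=\mu/(2n)$ in Eq. (2) gives

$$
S_A\le2\mu\log\frac{8Ln}{\mu}. \tag{5}
$$

For fixed $L$, the right side is $o(n)$ whenever $\mu=o(n)$. A volume law thus requires $k=\Omega(n)$, which improves the requirement $k=\Omega(n/\log n)$ of Ref. [4].

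The parameters may also grow with $n$. Equation (2) at $q=1/n$ still gives $S_A=O(\mu\log n)$ when $\bar t/\delta\le n^{O(1)}$ and $C\le e^{O(n)}$. This covers, for example, $\Psi(s)=2^{-n/2}e^{i\tanh(w\cdot s+b)}$ with every weight and the bias of order one, since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|<\pi/4$.

Finally, the joint dependence on $\mu$ and $n$ in Eq. (5) is optimal. A product of $\mu$ Dicke states satisfies the analyticity assumption with absolute constants and has $S_A\ge\frac\mu2\log(n/\mu)-O(\mu)$. We verify this in the Supplemental Material.

***Outlook.*** We have derived the entanglement bound for feed-forward NQS from one exact expansion and one chain of elementary inequalities. The logarithm has a simple origin: each feature contributes one geometric series, whose sum at order $q=1/n$ is at most $n$.

The theorem, the feature reduction and the single Dicke state example are due to Paul [4]. Expanding in monomials on only one side of the cut appears, for polynomials, in Ref. [5], and Eq. (5) is the analytic counterpart of the rank count given there. Our other tools are classical. The last inequality in Eq. (4) is the rank-one case of the McCarthy–Rotfel'd trace inequality [6]. The principle that holomorphic kernels have product expansions summable to every positive power goes back to Grothendieck and was used by Ruelle [7]. Related summability conditions bound entanglement in quantum field theory [8]. Rényi entropies of order below one are standard in the theory of matrix product states [9], and they also appear in bounds on the entanglement of superpositions [10]. Our contribution is to combine these tools at order $q=1/n$, where no truncation or continuity estimate is needed.

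For fixed $\mu$, the best coefficient of $\mu\log n$ lies between $\frac12$ and $1$, and we leave its value open. It would also be interesting to apply the method to the Walsh-based measures of NQS expressivity [11].

---

# Supplemental Material

## I. Overview

The proof of the Theorem uses nothing from this supplement, which treats two side results.

**Entanglement in products of Dicke states.** Section II shows that Eq. (5) has the right order.

**Proof of entanglement bound under the alternative assumption.** Reference [4] also states a variant in which polynomial approximability replaces analyticity. Section III derives that variant from Eq. (4).

## II. Entanglement in products of Dicke states

**Theorem II.1.** *(Tightness)* Let $n=\mu b$ with $b$ even. There is an NQS with $\mu$ features and $3\mu-2$ nonlinearities that satisfies the analyticity assumption with $\bar t=C=1$ and $\delta=\frac1{10}$, and has $S_A\ge\frac\mu2\log(n/\mu)-O(\mu)$ for some $A$.

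*Proof.* Divide the spins into $\mu$ blocks of size $b$, and let $t_j$ be the mean spin of block $j$. With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, put

$$
\mathcal G(t)=\prod_{j=1}^\mu\binom b{b/2}^{-1/2}\operatorname{sinc}\frac{\pi bt_j}{2}.
$$

Since $bt_j/2$ is an integer, each factor describes the normalized uniform superposition of the configurations of its block with zero total spin. The network uses $\mu$ sinc neurons. Each of the $\mu-1$ multiplications uses two squaring neurons, by $4yy'=(y+y')^2-(y-y')^2$.

We have $\binom b{b/2}\ge2^{b/2}$ and $|\operatorname{sinc}\zeta|=\big|\frac12\int_{-1}^1e^{i\zeta\xi}d\xi\big|\le e^{|\operatorname{Im}\zeta|}$. On the strip $|\operatorname{Im}t_j|<\frac1{10}$, each factor therefore has modulus at most $2^{-b/4}e^{\pi b/20}<1$.

Let $A$ contain half of every block. The reduced density matrix of one half-block has nonzero eigenvalues $\binom{b/2}{i}^2/\binom b{b/2}$ for $0\le i\le b/2$. By Stirling's formula these are all $O(b^{-1/2})$. Each block thus contributes at least $\frac12\log b-O(1)$ to $S_A$, and the contributions add. ∎

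## III. Proof of entanglement bound under the alternative assumption

**Theorem III.1.** *(Alternative assumption)* Let $\Psi$ be a normalized state of the form (1), and let $B,\beta,\gamma>0$ be independent of $n$. Suppose that for each $d\ge1$ some polynomial $P_d$, of degree at most $d$ in each variable, satisfies

$$
\max_s|\Psi(s)-P_d(t(s))|\le B\epsilon_d,\qquad\epsilon_d=e^{-\beta d^\gamma}.
$$

Then $S_A=O(\mu\log n)$ for every $A$.

*Proof.* Since $S_A\le n\log2$, we may assume $\mu\le n$. Since $|\Psi(s)|\le1$, we may enlarge $B$ and take $P_1=0$. Then

$$
\Psi(u,v)=\sum_{d\ge1}D_d(u,v),\qquad D_d(u,v)=(P_{d+1}-P_d)\big(t(u,v)\big).
$$

The entries of the matrix $D_d$ have modulus at most $2B\epsilon_d$. Each of its columns is a polynomial in $x(u)=t(u,v_0)$ of degree at most $d+1$ in each variable, so its rank is at most $(d+2)^\mu\le(3d)^\mu$. Rescaling a singular value decomposition writes $D_d$ as a sum of at most $(3d)^\mu$ products $f_{d,i}(u)g_{d,i}(v)$ with

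$$
\|f_{d,i}\|^2=\epsilon_d,\qquad\sum_i\|g_{d,i}\|^2=\frac1{\epsilon_d}\sum_{u,v}|D_d(u,v)|^2\le4B^2\,2^n\epsilon_d .
$$

Equation (4) now applies with $K=O(2^n)$. At $q=1/n$ it gives

$$
e^{(1-1/n)S_A}\le O(1)\sum_{d\ge1}(3d)^\mu e^{-\beta d^\gamma/n}.
$$

Use $e^{-y}\le(p/y)^p$ with $p=(\mu+2)/\gamma$. The sum is then at most $3^\mu(pn/\beta)^p\sum_{d\ge1}d^{-2}$. Because $\mu\le n$, the logarithm of this bound is $O(\mu\log n)$. ∎
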